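# Exact Context-triggered Control from Lyapunov Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-triggered control enforces a temporal specification by switching among feedback laws, each certified by a control Lyapunov function (CLF). The existing design passes two sublevel sets of each CLF to a finite game. We ask what can be enforced when the decrease inequalities are used in full. The plant may follow any continuous trajectory that obeys the inequality of the active CLF and changes labels finitely often in finite time. The supervisor switches at context changes, on a timer, and, with hysteresis, on hitting trigger sets from a given finite family.

For semialgebraic data, compact basins and Linear Temporal Logic without "next", we show that the largest winning set is semialgebraic and computable in every dimension. A supervisor with finitely many real registers wins on all of it. In contrast, it is undecidable whether *some* finite family of triggers suffices, already for safety specifications and quadratic CLFs in dimension six.

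## I. INTRODUCTION

A robot that must react to changing requests is naturally controlled in two layers. The lower layer supplies feedback laws with certificates of their behavior. The upper layer chooses among them, using the certificates in place of the dynamics.

Nayak, Egidio, Della Rossa, Schmuck and Jungers [1] automated this design for Linear Temporal Logic (LTL). Their interface reports three facts about each CLF: its basin is invariant, its target is invariant, and persistent use of its feedback leads to the target. These facts define a finite parity game with *persistent live-groups*.

A CLF certifies more than this. Every intermediate sublevel set is invariant, and the level must fall as time passes. This paper asks for the best possible use of that information: *from which states can a specification be enforced, knowing only the CLF inequalities?* We show that the answer is computable when the sets that may trigger a switch are given, and that the problem is undecidable when they may be chosen freely.

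### A. Motivating Example, Challenges and Contributions

**Example.** A planar robot starts at $(0,1)$. A user requests one of two targets $T_\pm=\{w_\pm\le 1/4\}$, where $w_\pm(x)=|x\mp(1,0)|^2$. For the requested target, a feedback with CLF $w_\pm$ and basin $\{w_\pm\le4\}$ is available. A fallback with CLF $|x|^2$ and target $\{|x|\le3\}$ is always available. The specification is: if the request changes only when the robot is on the line $x_1=0$, then $\Diamond\Box(T_+\vee T_-)$.

Following the request is winning, with the fallback used if the assumption fails. On the line we have $w_+=w_-$, so the active CLF never jumps, and it decays until a target is reached. Yet the game of [1] is lost. There the environment can leave the state at $(0,1)$ and alternate requests forever. This violates no invariant and no live-group, however many sublevel sets are added.

**Challenges.** *First*, an exact method needs a continuum of levels, and each switch transforms the level in a way that depends on the geometry. *Second*, the environment must let time pass. It can do so through infinitely many small decreases of different CLFs, so liveness depends on the divergence of a real series. *Third*, the supervisor sees the state, and the CLF inequalities are not its only way of confining the plant. It can also switch on carefully placed surfaces.

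**Contribution.** We work with semialgebraic data, compact basins and next-free LTL.

1. We introduce *descent games*, whose objective is "parity, or finite total cost", and solve them exactly (Theorem 1).
2. For a given trigger family, we compute the largest winning set and a supervisor (Theorem 2). Finitely many design parameters can be left symbolic (Corollary 1).
3. We prove that the existence of a sufficient trigger family is undecidable (Theorem 3).

Exactness is relative to the certificates. A state that we reject may be controllable using further knowledge of the dynamics. Our procedure uses quantifier elimination, and we claim no complexity bound.

### B. Literature Review

Three lines of work are related. *First*, the framework of [1] has been developed through faster algorithms for its finite games [2] and through predictive controllers for the lower layer [3]. Lyapunov sublevel sets and funnels have also been used to build timed abstractions [4], [5]. These methods fix finitely many sets in advance. The proof rules of [6] and multiple Lyapunov functions [7] give arguments like the one in our example, but no decision procedure.

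*Second*, the classical decidable hybrid games rely on rectangular dynamics [8], on strong resets [9], or on a bound on the number of jumps [10]. Our state is never reset, its coordinates are coupled nonlinearly, and switching may continue forever.

*Third*, energy automata with nonlinear updates of one level are solved in [11], where a two-player variant is shown to be undecidable. There the level restricts both players. In a descent game it restricts only the environment.

We borrow several ideas. Nested fixed points of games were expressed in the theory of the reals in [12]. Eliminating one fixed-point variable at a time is Bekić's principle. Recording the largest priority between ticks comes from timed games [13]. The monotone paths of Section V resemble the $\Omega$-paths of small-gain theory [14], and Section VII follows the tradition of simulating machines by flows [15].

## II. PRELIMINARIES

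### A. Dynamical Systems and Certificates

A *certificate* is a continuous function $w:\mathbb R^n\to\mathbb R_{\ge0}$ with constants $0<c_w<C_w$ and $\rho_w>0$. Write $X_w(r)=\{w\le r\}$. The *target* is $X_w(c_w)$. The *basin* $X_w=X_w(C_w)$ is assumed compact.

**Definition 1.** A continuous curve $\xi$ in $X_w$ is *$w$-compatible* if, for all $s<t$,
$$w(\xi(t))\le c_w\quad\text{or}\quad w(\xi(t))<e^{-\rho_w(t-s)}\,w(\xi(s)).\tag{1}$$

If a feedback ensures $\dot w\le-\rho w$ on the basin outside the target, as in [1], then its solutions satisfy (1) for any $\rho_w<\rho$. A compatible curve never leaves a set $X_w(r)$ with $r\ge c_w$.

### B. Linear Temporal Logic

Finitely many *state propositions*, which are subsets of $\mathbb R^n$, define a labelling $L$. A *context* $\kappa$ is a subset of a finite set of *observation propositions*. The environment chooses the context as a right-continuous, piecewise-constant function $\Upsilon$ of time.

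A curve is *regular* if each bounded time interval splits into finitely many intervals, possibly single points, on which its label is constant. We consider only regular curves. For semialgebraic propositions, these include the solutions of analytic closed loops, such as the affine ones of [1]. A *trace* lists the successive values of $L(\xi(t))\cup\Upsilon(t)$, with repetitions allowed.

Specifications $\phi$ are LTL formulas without "next", so finite repetitions do not affect them. We fix a deterministic parity automaton for $\phi$, with initial state $q_0$ [16]. It accepts when the largest priority seen infinitely often is even.

### C. Semialgebraic Sets

We use the following standard facts [17], [18].

- **Quantifier elimination.** A set defined by a first-order formula over the ordered field of reals is semialgebraic. A description is computable when the coefficients are algebraic.
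- **Definable choice.** A semialgebraic family of nonempty sets has a semialgebraic selection, computable in the same sense.
- **Curve selection.** If $z$ is a non-isolated point of a semialgebraic set, that set contains a nonconstant continuous path starting at $z$.
- **Triangulation of functions** [18, Theorem 4.5]. Let $w$ be a continuous semialgebraic function on a closed bounded semialgebraic set $S$, with finitely many given semialgebraic subsets. There is a semialgebraic homeomorphism from a finite simplicial complex onto $S$ under which $w$ is affine on each simplex and each given subset is a union of open simplices. This holds over every real closed field.

Vectors are ordered componentwise, and $\vee$ denotes their componentwise maximum.

## III. PROBLEM STATEMENT

We are given a finite library $\mathfrak W$ of certificates, each available in specified contexts. We are also given a timer period $h>0$ and a finite, possibly empty, family $\mathcal Z$ of compact *triggers*.

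An *action* $a=(w,\mathcal A)$ selects $w\in\mathfrak W$ and *arms* a subfamily $\mathcal A\subseteq\mathcal Z$.

**Definition 2.** An *arc* for $a$ is a regular $w$-compatible curve $\xi:[0,\tau]\to X_w$, with $\tau>0$, that avoids the armed triggers on $[0,\tau)$. A *segment* for $a$ in context $\kappa$ is an arc with $\tau\le h$, together with a next context $\kappa'$, such that
$$\tau=h,\qquad\text{or}\qquad \xi(\tau)\in\textstyle\bigcup\mathcal A,\qquad\text{or}\qquad\kappa'\ne\kappa .$$
The context is $\kappa$ on $[0,\tau)$ and $\kappa'$ at $\tau$.

A *supervisor* chooses an action initially and after each segment, as an arbitrary function of the past. A *run* is a resulting finite or infinite concatenation of segments.

**Definition 3.** An action $(w,\mathcal A)$ is *admissible* at state $x$ if:

1. $x\in X_w$, and $w$ is available in the current context;
2. no trigger in $\mathcal A$ contains $x$;
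3. if the preceding segment ended without a context change, the triggers in $\mathcal A$ are disjoint from every trigger that was armed in that segment and contains $x$.

Item 3 is a hysteresis rule. It replaces the convention of [1], where a switch may follow every label change. It prevents the supervisor from winning by stopping time.

**Lemma 1.** An infinite run with admissible actions, finitely many context changes and a uniformly continuous trajectory has infinite duration.

*Proof.* Otherwise the segment durations tend to zero, and eventually every segment ends in an armed trigger without a context change. Consecutive endpoints then lie in disjoint members of a finite family of compact sets. Their distances are bounded away from zero, contradicting uniform continuity. ∎

In particular, time diverges for every $\Upsilon$ and every plant of bounded speed.

**Problem 1.** A supervisor *wins from* $x$ if, for every initial context:

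1. its actions are admissible on all runs from $x$;
2. every such run of infinite duration satisfies $\phi$.

Compute the set $X_{\rm win}$ of all states from which some supervisor wins, and a winning supervisor.

**Assumption 1.** The certificates, state propositions and triggers are semialgebraic with algebraic coefficients. The numbers $c_w$, $C_w$ and $\lambda_w=e^{-\rho_wh}$ are algebraic.

The condition on $\lambda_w$ can be met by an arbitrarily small decrease of $\rho_w$.

## IV. SYNTHESIS OVERVIEW

We first describe all arcs by finitely many sets and one scalar inequality. This description yields a game with one real variable, whose solution gives the supervisor. The two main ingredients are proved in Sections V and VI.

### A. The Bottom-Up Interface

Fix an action $a=(w,\mathcal A)$, a context $\kappa$ and an automaton state $q$. The *word* of an arc lists the values of $L(\xi(t))\cup\kappa$ on $[0,\tau)$, without consecutive repetitions. The arc is *settled* if it meets the target of $w$ before time $\tau$. Its *summary* records:

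- the state that the automaton reaches from $q$ on this word;
- the largest priority of a state entered on the way;
- whether the arc is settled.

**Proposition 1.** Under Assumption 1, one can compute finitely many *boxes* $\pi$ for $(a,\kappa,q)$, each consisting of a summary and semialgebraic sets $A_\pi,B_\pi\subseteq X_w$, with the following property. For every $\tau>0$, an arc from $x$ to $x'$ with duration $\tau$ and a given summary exists if and only if some box with that summary satisfies
$$x\in A_\pi,\qquad x'\in B_\pi,\qquad\text{and, if unsettled,}\quad w(x')<e^{-\rho_w\tau}w(x).$$
For unsettled boxes, $w\ge c_w$ on $B_\pi$.

Thus the two ends of an arc are linked only by a finite choice and by the level of $w$.

### B. Descent Games

**Definition 4.** A *descent game* has a finite set $K$ of *types*, a finite set of actions, and *positions* $(k,r)\in K\times[0,M]$. Each type $k$ has:

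- a priority $\mathbb P(k)$ and a *toll* $\beta(k)\in\{0,1\}$;
- a set $Y_k$ of *moves* and a function $v_k:Y_k\to\mathbb R_{\ge0}$;
- for each move $y$, a set of allowed actions $a$, each with a set $S_k(y,a)$ of successor positions.

All these sets, functions and relations are semialgebraic.

In a round from $(k,r)$, Player 1 picks a *legal* move, meaning $y\in Y_k$ with $v_k(y)<r$. Player 0 picks an allowed action $a$. Player 1 then picks the next position in $S_k(y,a)$. The *descent* of the round is $r-v_k(y)$, and its *cost* is the descent plus $\beta(k)$.

A player with no choice loses. Player 0 wins an infinite play if its total cost is finite or the largest priority seen infinitely often is even.

A *register strategy* has finite control and finitely many real registers, with semialgebraic initialization, updates and outputs.

**Theorem 1.** Every descent game has a vector $\Theta\in[0,M]^K$ such that Player 0 wins from $(k,r)$ if and only if $r\le\Theta_k$. For algebraic coefficients, $\Theta$ and a winning register strategy are computable. The construction is uniform in any real parameters on which the game depends semialgebraically.

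### C. Constructing the Supervisor

We associate a descent game with Problem 1, taking $M=\max_wC_w$. A type is a tuple $k=(a,\kappa,q,\pi,\iota)$, where $a=(w,\mathcal A)$ is an action, $\pi$ is a box for $(a,\kappa,q)$, and $\iota\in\{\mathsf{timer},\mathsf{event}\}$. Its priority is the one recorded in $\pi$.

The moves are the pairs $(x',\kappa')$ with $x'\in B_\pi$. For event types we also require $x'\in\bigcup\mathcal A$ or $\kappa'\ne\kappa$. Values and tolls are as follows.

| Type | $v_k(x',\kappa')$ | $\beta(k)$ |
|---|---|---|
| settled | $0$ | $1$ |
| unsettled, timer | $w(x')/\lambda_w$ | $1$ |
| unsettled, event | $w(x')$ | $0$ |

Let $\mathrm{Pos}(x,a,\kappa,q)$ be the set of positions
$$\big((a,\kappa,q,\pi,\iota),\ \max\{c_w,w(x)\}\big)\quad\text{with }x\in A_\pi .$$
After the move $(x',\kappa')$, the allowed actions $a'$ are the admissible ones. Their successors are $\mathrm{Pos}(x',a',\kappa',q')$, where $q'$ is the automaton state recorded in $\pi$.

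**Lemma 2.** We have $x\in X_{\rm win}$ if and only if, for every context $\kappa$, there is an initially admissible action $a$ such that Player 0 wins from all of $\mathrm{Pos}(x,a,\kappa,q_0)$.

*Proof.* Suppose Player 0 wins. After each segment, the supervisor selects the first box that witnesses it in Proposition 1. It takes $\iota=\mathsf{timer}$ if the duration was $h$, and $\iota=\mathsf{event}$ otherwise. This gives a position and a legal move. The supervisor copies Player 0's reply, which is admissible.

A segment with toll $1$ lasts at most $h$. A segment with toll $0$, level $r$ and move value $v\ge c_w$ has a duration $\tau$ satisfying
$$\rho_w\tau<\ln(r/v)\le(r-v)/c_w .$$
Hence a run of infinite duration gives a play of infinite cost. That play satisfies the parity condition, so the automaton accepts the trace.

Conversely, take a winning supervisor. Player 0 uses Proposition 1 to realize each legal move by a segment, and copies the supervisor's reply. She uses duration $h$ for timer types and $h/2$ for settled event types. For unsettled event types she uses
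$$\tau=\min\Big\{\frac h2,\ \frac{\ln(r/v)}{2\rho_w}\Big\}\ \ge\ \min\Big\{\frac h2,\ \frac{r-v}{2\rho_wM}\Big\}.$$
She is never stuck. A play of infinite cost gives a run of infinite duration. That run satisfies $\phi$, so the play satisfies the parity condition. ∎

This yields the main result.

**Theorem 2.** Consider Problem 1 with compact basins, a given finite trigger family and a next-free LTL formula. Under Assumption 1, $X_{\rm win}$ is semialgebraic and computable. One can also compute a register supervisor that wins from all of $X_{\rm win}$.

*Proof.* By Theorem 1, the condition in Lemma 2 is a computable first-order condition on $x$. Apply the first half of that lemma to a register strategy. Between decisions, the supervisor only updates the summary, which takes finite memory. Selecting a box is a semialgebraic operation on the two endpoints. ∎

**Corollary 1.** Let the data in Assumption 1 depend semialgebraically on finitely many real parameters, ranging over a semialgebraic set, with all descriptions having algebraic coefficients. Then the set of pairs (parameter, winning initial state) is semialgebraic and computable.

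*Proof.* By Lemma 7 below, the parameter set splits effectively into finitely many pieces, on each of which the construction of Proposition 1 is uniform. Apply Theorem 1 and Lemma 2 on each piece. ∎

For instance, take an affine plant with polytopic inputs. Fix the number of quadratic CLFs with affine feedbacks, and the number and description size of the triggers. Then one can decide whether some choice of these objects and of $h$ makes a given state winning. Indeed, the decrease and input constraints are first-order, and a common rate $\rho$ and a factor $\lambda\in(0,1)$ serve as independent parameters that determine $h$.

## V. SYNTHESIS DETAILS: HIGH-LAYER

This section proves Theorem 1. We separate the two winning conditions, solve the finite-descent condition, and then add priorities one type at a time.

### A. Marked Games

The *marked game* has types $(k,p,b)$, where $p$ is a priority and $b\in\{0,1\}$. A type with $b=1$ is *marked* and has priority $p$. Player 0 accompanies each action with a bit $b'$. If the original game proceeds to $(k',r')$, the marked game proceeds to level $r'$ and type
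$$\big(k',\,p',\,\max\{b',\beta(k')\}\big),\qquad
p'=\begin{cases}\mathbb P(k')&\text{if }b=1,\\ \max\{p,\mathbb P(k')\}&\text{if }b=0.\end{cases}$$
Player 0 wins an infinite play in either of two cases:

- there are infinitely many marks, and the marked positions satisfy the parity condition;
- there are finitely many marks, and the total descent is finite.

**Lemma 3.** Player 0 wins from $(k,r)$ if and only if she wins the marked game from $((k,\mathbb P(k),1),r)$.

*Proof.* With infinitely many marks, the two parity conditions agree. With finitely many marks, the total toll is finite. So winning marked plays project to winning plays.

Conversely, let Player 0 follow a winning strategy and set $b'=1$ whenever the descent since her last such request exceeds $1$. There are then infinitely many marks exactly when the cost is infinite. ∎

From now on, $K$ denotes the types of the marked game. Let $U$ be the unmarked types. Number the marked types $1,\dots,m$ in order of nondecreasing priority.

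For $t=(t_{j+1},\dots,t_m)\in[0,M]^{m-j}$, let $\mathcal G_j(t)$ be the marked game with one extra rule. If a round leads to a marked position $(i,r)$ with $i>j$, the play stops, and Player 0 wins exactly when $r\le t_i$. We prove the following by induction on $j$.

> $(H_j)$ There is a computable semialgebraic map $\Theta^j$ such that Player 0 wins $\mathcal G_j(t)$ from $(k,r)$ if and only if $r\le\Theta^j_k(t)$. A winning register strategy is computable uniformly in $t$.

### B. Finite Descent

Let $\Omega\subseteq[0,M]^U$ be semialgebraic, contain $0$, and be closed under suprema of nonempty subsets. Call $\theta\in\Omega$ *accessible* if a continuous nondecreasing path in $\Omega$ joins $0$ to $\theta$.

**Lemma 4.**

1. Below each $\theta\in\Omega$ there is a largest accessible point $z$. It is isolated in $\Omega\cap[z,\theta]$.
2. A point $\theta\in\Omega$ is accessible if and only if no $z\in\Omega$ with $z\le\theta$ and $z\ne\theta$ is isolated in $\Omega\cap[z,\theta]$.

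*Proof.* Let $z$ be the supremum of the accessible points below $\theta$. It is the supremum of countably many of them, say $z^1,z^2,\dots$, with paths $\gamma^1,\gamma^2,\dots$. Concatenate
$$\gamma^1,\quad z^1\vee\gamma^2,\quad z^1\vee z^2\vee\gamma^3,\quad\dots$$
on $[0,1)$. This nondecreasing path converges to $z\in\Omega$, so $z$ is accessible.

If $z$ were not isolated, curve selection would give a nonconstant path $\eta$ from $z$ in $\Omega\cap[z,\theta]$. Its running maximum $s\mapsto\sup_{u\le s}\eta(u)$ is continuous and nondecreasing, and stays in that set. It reaches a larger accessible point, a contradiction. This proves item 1 and the "if" part of item 2.

For the other part, let $\gamma$ join $0$ to $\theta$. Then $z\vee\gamma$ joins $z$ to $\theta$ within $\Omega\cap[z,\theta]$. ∎

Item 2 makes accessibility a first-order property.

For $\theta\in[0,M]^K$, call a move *$\theta$-safe* if some allowed action has only successors $(k',r')$ with $r'\le\theta_{k'}$. Define
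$$F_k(\theta)=\inf\big(\{M\}\cup\{v_k(y): y\in Y_k\text{ is not }\theta\text{-safe}\}\big).$$
The map $F$ is monotone and semialgebraic. All legal moves at $(k,r)$ are $\theta$-safe exactly when $r\le F_k(\theta)$. For $t\in[0,M]^m$, put
$$\Omega(t)=\{\gamma\in[0,M]^U:\ \gamma_k\le F_k(\gamma,t)\text{ for all }k\in U\}.$$
This set contains $0$ and, by monotonicity, is closed under suprema. Let $z=z(t)$ be its largest accessible point.

**Lemma 5.** $(H_0)$ holds, with $\Theta^0_k=z_k$ for $k\in U$ and $\Theta^0_k=F_k(z,t)$ for marked $k$.

*Proof.* The map $z$ is semialgebraic and computable by Lemma 4. It suffices to treat unmarked initial positions, since the marked case follows by considering one round.

*Winning when $r\le z_k$.* Player 0 stores an accessible vector $\gamma$, initially $z$, and maintains $r\le\gamma_k$ at unmarked positions. Suppose Player 1 plays a move of value $v<r$. By the intermediate value theorem, there is an accessible $\gamma'\le\gamma$ with $\gamma'_k=(r+v)/2$. She selects one by definable choice.

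Since $v<\gamma'_k\le F_k(\gamma',t)$, the move is $(\gamma',t)$-safe. She plays a witnessing action and stores $\gamma'$. She is never stuck, and wins if the play stops. Moreover,
$$r-v=2(r-\gamma'_k)\le2(\gamma_k-\gamma'_k).$$
The stored vectors are nonincreasing, so the total descent is at most $2M|U|$.

*Losing when $r>z_k$.* By Lemma 4, $z$ is isolated among the points of $\Omega(t)$ above it. Considering $\gamma\vee z$, we obtain $\varepsilon>0$ such that
$$\gamma\in\Omega(t)\ \text{ and }\ \gamma\le z+\varepsilon\mathbf 1\quad\Longrightarrow\quad\gamma\le z.\tag{2}$$

Consider an auxiliary safety objective: Player 0 must not lose in finite time, and must keep $r\le z_k+\varepsilon$ at every unmarked position. Let $\omega_k$ be the supremum of the levels from which she can achieve this at type $k\in U$. Level $0$ qualifies, and $\omega\le z+\varepsilon\mathbf 1$.

Any move of value below $\omega_k$ is legal at a level from which she achieves the objective. Her reply there shows that the move is $(\omega,t)$-safe. Hence $\omega\in\Omega(t)$, and (2) gives $\omega\le z$.

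Now fix any strategy from a position with $r>z_k$. It fails the safety objective. So some consistent finite play is lost, or reaches an unmarked $(k',r')$ with $r'>z_{k'}+\varepsilon$. In the second case, restrict Player 1's next move to values below $z_{k'}+\varepsilon/2$. The remaining strategy is then a strategy from $(k',z_{k'}+\varepsilon/2)$, and the same argument applies to it.

Each such repetition has at least one round, and its first round has actual descent greater than $\varepsilon/2$. We obtain a finite loss or an unmarked play of infinite descent. ∎

### C. Adding the Priorities

**Lemma 6.** $(H_{j-1})$ implies $(H_j)$.

*Proof.* Fix $t$ and put $g(s)=\Theta^{j-1}_j(s,t)$. This is a nondecreasing self-map of $[0,M]$. Let $s^*$ be its greatest fixed point if type $j$ has even priority, and its least fixed point otherwise. These exist by the Knaster–Tarski theorem and are first-order definable from $t$. We claim that
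$$\Theta^j(t)=\Theta^{j-1}(s^*,t).$$
Note that a play of $\mathcal G_j(t)$ which visits type $j$ infinitely often is decided by the priority of $j$.

*Even priority, sufficiency.* Player 0 follows her strategy for $\mathcal G_{j-1}(s^*,t)$. Each arrival at type $j$ has level at most $s^*=g(s^*)$, so she can restart it there. She wins whether the number of restarts is finite or infinite.

*Even priority, necessity.* Let $\omega$ be the supremum of the winning levels at type $j$ in $\mathcal G_j(t)$. A winning strategy visits only winning positions, so it also wins $\mathcal G_{j-1}(\omega,t)$. Thus every winning position satisfies $r\le\Theta^{j-1}_k(\omega,t)$. Taking $k=j$ gives $\omega\le g(\omega)$, and hence $\omega\le s^*$.

*Odd priority, necessity.* Let $r>\Theta^{j-1}_k(s^*,t)$. Every strategy admits a play that is lost without an arrival at $j$, or that arrives at $j$ with level above $s^*=g(s^*)$. In the second case we repeat the argument. This produces a lost play, possibly one with infinitely many visits to $j$.

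*Odd priority, sufficiency.* Player 0 follows her strategy for $\mathcal G_{j-1}(s,t)$, starting with $s=s^*$. On arrival at $j$, she waits for Player 1's move. Its value satisfies $v<s\le s^*$, so $g(v)>v$. The set $I(v)=\{u:g(u)>v\}$ is therefore upward closed and contains $v$. She replaces $s$ by
$$s'=\begin{cases}\min I(v)&\text{if the minimum exists},\\ (v+\inf I(v))/2&\text{otherwise}.\end{cases}$$
Then $s'\le v<g(s')$. She restarts her strategy for $\mathcal G_{j-1}(s',t)$ as if the position had been $(j,g(s'))$, where the same move is legal. If there is a last restart, the rest of the play differs from a winning play in at most one descent, and is winning.

Suppose there were infinitely many restarts. Their values satisfy $v_{i+1}<s'_i\le v_i$, so they decrease to some $v_\infty<s^*$, and $s'_i>v_\infty$. Since $g(v_\infty)>v_\infty$, we have $v_\infty\in I(v_i)$ for all large $i$. For these $i$, the inequality $s'_i>v_\infty$ shows that $I(v_i)$ has no minimum. Hence $\inf I(v_i)<v_\infty$. These infima are nonincreasing, so the midpoints $s'_i$ eventually fall below $v_\infty$, a contradiction.

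In both cases the strategy uses finitely many registers and semialgebraic updates. ∎

*Proof of Theorem 1.* The game $\mathcal G_m$ is the marked game, so the result follows from Lemmas 3, 5 and 6. Additional parameters are carried as free variables through all the formulas. ∎

## VI. SYNTHESIS DETAILS: LOW-LEVEL

This section proves Proposition 1. Each certificate is treated separately, so we never need to triangulate several functions at once.

**Lemma 7.** For each $w$, one can compute a triangulation of $X_w$ on which $w$ is affine on each simplex, and which is compatible with the target, the state propositions and the triggers. In the setting of Corollary 1, one can compute a finite semialgebraic partition of the parameter set with the following property. On each piece, the complex and the memberships of its simplices are fixed, and the homeomorphism depends semialgebraically on the parameter.

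*Proof.* A *template* is a finite complex with prescribed memberships, together with a formula whose coefficients are variables. The statement that some coefficients make this formula define the required homeomorphism is first-order in the parameter.

Over every real closed field, each parameter value satisfies this statement for some template. By the compactness theorem of first-order logic, finitely many templates suffice. Enumerate templates until quantifier elimination confirms that they cover the parameter set. Then select the coefficients by definable choice. ∎

We identify $X_w$ with the complex and call its open simplices *cells*. Fix $(a,\kappa,q)$.

A *route* is a sequence of cells $\sigma_0,\dots,\sigma_{2m}$, with $m\ge1$, such that:

- $\sigma_{2i}$ and $\sigma_{2i+2}$ are faces of $\sigma_{2i+1}$, possibly equal to it;
- all cells before the last avoid the armed triggers.

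Its word is read from $\sigma_0,\dots,\sigma_{2m-1}$, with consecutive repetitions removed. It is settled if $\sigma_{2m-1}$ lies in the target. This defines its summary. The route *joins* $x$ to $x'$ if there are points $x_i\in\sigma_i$, with $x_0=x$ and $x_{2m}=x'$, such that
$$w(x_{i+1})\le c_w\quad\text{or}\quad w(x_{i+1})<w(x_i)\qquad(0\le i<2m).\tag{3}$$

*Proof of Proposition 1.*

*From arcs to routes.* Given an arc, call a time *exceptional* if it is an endpoint, a time of label change, or the first time in the target. There are finitely many such times.

The open star of a cell is open. Hence each time $t$ is the center of an open interval $J_t$ such that the cell of $\xi(t)$ is a face of the cell of $\xi(s)$ for all $s\in J_t\cap[0,\tau]$. Shrink $J_t$ so that it contains no exceptional time other than possibly $t$.

Take a minimal finite subcover, with centers $s_0<s_2<\dots<s_{2m}$. Every exceptional time is a center. Consecutive intervals overlap, so we can choose $s_{2i+1}$ in their intersection, strictly between their centers. The cells of the points $\xi(s_i)$ form a route with the same summary as the arc. It joins the endpoints by (1).

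If the arc is unsettled, $e^{\rho_wt}w(\xi(t))$ is strictly decreasing on $[0,\tau)$. Continuity then gives $w(x')<e^{-\rho_w\tau}w(x)$.

*From routes to arcs.* Connect points satisfying (3) by straight edges in the complex. The interior of each edge lies in the adjacent odd-indexed cell. The polygon therefore has the word of the route and avoids the armed triggers before its end. Since $w$ is affine on each edge, it strictly decreases until the target is reached, and the polygon then stays in the target.

If the route is unsettled and $w(x')<e^{-\rho_w\tau}w(x)$, traverse the polygon in time $\tau$ with $\ln w$ decreasing at a constant rate. That rate exceeds $\rho_w$. If the route is settled, its last two edges lie in the target. Traverse the part outside the target at a sufficiently high constant rate, and use the remaining time inside it. Any $\tau>0$ is then possible.

*Finitely many routes suffice.* For each $i<2m$, record the parity of $i$, the cell $\sigma_i$, the current automaton state and the largest priority so far. If $i<i'$ have the same record, delete $\sigma_{i+1},\dots,\sigma_{i'}$. The result is a route with the same summary. It still joins $x$ to $x'$, because the relation in (3) is transitive. So routes of a computable bounded length suffice.

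*Each route gives a box.* For a settled route, the last cell lies in the target, so (3) imposes nothing on $x'$ beyond $x'\in\sigma_{2m}$. The joining relation is therefore a product $A_\pi\times\sigma_{2m}$.

For an unsettled route, $w\ge c_w$ on the last cell, and (3) says that $w(x_0)>\dots>w(x_{2m})$. Put $I_0=\{w(x)\}$ and $I_{2m}=\{w(x')\}$, and let $I_i$ be the interval $w(\sigma_i)$ for the other indices. A strictly decreasing selection from these intervals exists if and only if
$$\sup I_i>\inf I_j\qquad\text{for all }i<j .$$
Indeed, by induction, the feasible values at index $j$ form the set $I_j\cap(-\infty,\min_{i<j}\sup I_i)$, provided the earlier feasible sets are nonempty.

Only the pair $(0,2m)$ involves both endpoints, and it says $w(x')<w(x)$. The other conditions, together with $x\in\sigma_0$ and $x'\in\sigma_{2m}$, define $A_\pi$ and $B_\pi$. All these definitions are uniform on each parameter piece of Lemma 7. ∎

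## VII. LIMITS OF TRIGGER DESIGN

Corollary 1 allows a search over trigger families of bounded description size. We show that the bound cannot be removed.

**Theorem 3.** It is undecidable whether some finite family of compact semialgebraic triggers makes a given state winning. This holds for $n=6$, positive definite quadratic certificates, state propositions that are half-spaces or ellipsoids, and next-free safety formulas.

The environment will try to display an accepting computation backwards. If the machine rejects, triggers around its actual computation keep the plant from reaching the initial configuration.

### A. The Construction

**Machines.** Take a deterministic two-counter machine that starts at location $l_0$ with empty counters. It has accepting and rejecting halting locations, distinct from $l_0$, and empties its counters before accepting. Each transition tests both counters for zero and changes each by at most one. No algorithm separates the machines that accept from those that reject. This follows from their simulation of Turing machines [19] and the usual diagonal argument.

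Encode counter values by $\chi=(2^{-n_1},2^{-n_2})$. A transition $\delta$ multiplies $\chi$ by a diagonal matrix $D_\delta$ with diagonal entries in $\{1/2,1,2\}$.

**Geometry.** Write $x=(p^0,p^1)\in\mathbb R^3\times\mathbb R^3$. For $p\in\mathbb R^3$, put $\bar p=(p_1,p_2)$ and $d(p)=3p_3-|p|^2$. We use a context $\mathsf{end}$ and a context $\kappa=(\delta,b)$ for each transition $\delta$ and bit $b$. Define
$$\ell_\kappa(x)=D_\delta^{-1}\bar p^{\,b}+\bar p^{\,1-b},\qquad g_\kappa(x)=2d(p^b)+d(p^{1-b}),$$
and let $E_\kappa$ be the ellipsoid $\{g_\kappa\ge0\}$. For a code $\chi$, let
$$W_{\kappa,\chi}=\{x\in E_\kappa:\ |\ell_{\kappa,j}(x)-\chi_j|+g_\kappa(x)<\chi_j/5\ \text{ for }j=1,2\}.$$
Let $Z_{\kappa,\chi}$ be the compact set defined with $\le$ in place of $<$. For fixed $\kappa$, the sets $Z_{\kappa,\chi}$ are pairwise disjoint, because the intervals $2^{-i}[4/5,6/5]$ are.

**Certificates.** In context $\kappa$, four certificates are available:
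$$w=\varsigma\,\ell_{\kappa,j}-g_\kappa+\mu_w,\qquad \varsigma=\pm1,\quad j=1,2.$$
The constant $\mu_w$ makes the minimum zero. Take $c_w=1$, and $C_w$ large enough that $E_\kappa\subseteq X_w$.

At the center of $E_\kappa$ we have $\ell_\kappa=0$ and $g_\kappa=27/4$, so $\mu_w\ge27/4$. The set $W_{\kappa,\chi}$ is obtained by removing from $E_\kappa$ the four ellipsoids
$$X_w(\mu_w+\varsigma\chi_j-\chi_j/5).\tag{4}$$
Their levels exceed $c_w$, so each is invariant under its own certificate.

A fallback certificate $|x|^2$ is available in every context, with a target that contains all the other basins. Set $h=1$, $\rho_w=\ln2$ for all certificates, and $x_0=((1,1,1),0)$.

**Specification.** Let $\kappa=(\delta,b)$, where $\delta$ leaves location $l$. The Boolean formula $\mathrm{Exit}_\kappa$ requires all of the following:

1. $p^b=0$;
2. for $j=1,2$, we have $p^{1-b}_j\ge3/4$ exactly when $\delta$ requires counter $j$ to be zero;
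3. either the context is $(\delta',1-b)$ with $\delta'$ entering $l$, or the context is $\mathsf{end}$, $l=l_0$ and $x\in W_{\kappa,(1,1)}$.

Let $\mathrm{Init}$ say that the context is $(\delta,0)$ for some $\delta$ entering the accepting location. The safety specification is $\phi=\neg\mathrm{Bad}$, where
$$\mathrm{Bad}=\mathrm{Init}\wedge\Big[\Big(\bigvee_\kappa\ \kappa\wedge E_\kappa\wedge(\kappa\ \mathsf U\ \mathrm{Exit}_\kappa)\Big)\ \mathsf U\ \mathsf{end}\Big].$$
Thus a bad run begins with finitely many *phases*. In phase $\kappa$ the state stays in $E_\kappa$, and $\mathrm{Exit}_\kappa$ holds at the instant the context changes.

### B. Correctness

**Lemma 8.** If the machine accepts, $x_0$ is losing for every trigger family.

*Proof.* Let the computation have transitions $\delta_1,\dots,\delta_T$ and codes $\chi^0,\dots,\chi^T$, so that $\chi^0=\chi^T=(1,1)$. Choose $\eta_0=0$ and numbers $\eta_i$ with $2\eta_{i-1}<\eta_i<1/5$ for $1\le i\le T$.

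Phase $i$ has context $\kappa=(\delta_{T+1-i},b)$, where $b=(i-1)\bmod2$. It starts at a point with
$$p^{1-b}=0,\qquad \bar p^{\,b}=\chi^{T+1-i},\qquad d(p^b)=\eta_{i-1},$$
as $x_0$ does for $i=1$. It ends at a point with
$$p^b=0,\qquad \bar p^{\,1-b}=\chi^{T-i},\qquad d(p^{1-b})=\eta_i.$$
Such an endpoint exists, since $\max_u d(\chi,u)=9/4-|\chi|^2\ge1/4$ for every code $\chi$.

Both points lie in the four-dimensional affine space $\{\ell_\kappa=\chi^{T-i}\}$. In this space the level sets of $g_\kappa$ are concentric ellipsoids. Using polar coordinates, join the points by a semialgebraic path along which $g_\kappa$ strictly increases from $2\eta_{i-1}$ to $\eta_i$.

Traverse this path with $\dot g_\kappa$ constant and greater than $\max_w\rho_wC_w$. Then *all four* certificates of the context satisfy $\dot w=-\dot g_\kappa<-\rho_ww$. The path also lies in the fallback's target. It is therefore compatible with every admissible choice of the supervisor.

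The last phase ends in $W_{\kappa,(1,1)}$, since $\eta_T<1/5$. Switch to $\mathsf{end}$, and from then on follow $\dot x=-(x-x_w)$, where $x_w$ is the center of the active certificate. If the supervisor's actions remain admissible, Lemma 1 shows that the run has infinite duration. This run satisfies $\mathrm{Bad}$. ∎

**Lemma 9.** If the machine rejects, $x_0$ is winning for some finite trigger family.

*Proof.* Let $\mathcal R$ be the finite set of configurations $(l,\chi)$ of the computation. Let $\mathcal C_\delta$ be the set of codes from which the computation takes $\delta$. Use the triggers $Z_{\kappa,\chi}$ with $\kappa=(\delta,b)$ and $\chi\in\mathcal C_\delta$.

In context $\kappa$, the supervisor considers only the triggers of that context.

- If $x$ is in none of them, it uses the fallback and arms them all.
- If $x\in Z_{\kappa,\chi}\setminus W_{\kappa,\chi}$, it uses a certificate whose set (4) contains $x$, and arms the other triggers.
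- In every other case, and in every other context, it uses the fallback and arms nothing.

These actions are admissible, because the triggers of a context are disjoint and the state never leaves the fallback's target.

Suppose a phase starts outside all $W_{\kappa,\chi}$ with $\chi\in\mathcal C_\delta$, and stays in $E_\kappa$. Then it stays outside these sets. If the corresponding trigger is unarmed, this follows from the invariance of (4). If it is armed, the segment ends at the first contact with $Z_{\kappa,\chi}$. That contact is not in $W_{\kappa,\chi}$, which is relatively open in $E_\kappa$.

Now suppose that a run satisfies $\mathrm{Bad}$. Put
$$N_\chi=\{p:\ d(p)\ge0,\ \ |p_j-\chi_j|+d(p)<\chi_j/5\ \text{ for }j=1,2\}.$$
Call $p$ *clear at* $l$ if $p\notin N_\chi$ for all $(l,\chi)\in\mathcal R$. Consider a phase $\kappa=(\delta,b)$, with $\delta$ leading from $l$ to $l'$. It starts with $p^{1-b}=0$. We show that if $p^b$ is initially clear at $l'$, then $p^{1-b}$ is finally clear at $l$.

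Suppose the phase started in $W_{\kappa,\chi}$ with $\chi\in\mathcal C_\delta$. Then $d(p^b)\ge0$. Multiplying the $j$-th inequality by $D_j=(D_\delta)_{jj}$ gives
$$|p^b_j-D_j\chi_j|+2D_j\,d(p^b)<D_j\chi_j/5 .$$
As $2D_j\ge1$, we get $p^b\in N_{D_\delta\chi}$. This contradicts clearness, since $(l',D_\delta\chi)\in\mathcal R$. So the phase starts, and hence ends, outside all these sets.

At the end we have $p^b=0$, so $x\in W_{\kappa,\chi}$ is equivalent to $p^{1-b}\in N_\chi$. Suppose this holds for some $(l,\chi)\in\mathcal R$. Then $p_j^{1-b}\ge3/4$ exactly when $\chi_j=1$. By $\mathrm{Exit}_\kappa$, the transition $\delta$ is enabled at $(l,\chi)$. Determinism gives $\chi\in\mathcal C_\delta$, a contradiction.

Initially $p^0$ is clear at the accepting location, which does not occur in $\mathcal R$. By induction, the last phase ends with $p^{1-b}$ clear at $l_0$. But $(l_0,(1,1))\in\mathcal R$, and the last exit condition requires $p^{1-b}\in N_{(1,1)}$. Hence no run satisfies $\mathrm{Bad}$. ∎

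*Proof of Theorem 3.* The construction is effective. By Lemmas 8 and 9, a decision procedure would separate accepting machines from rejecting ones. ∎

The triggers in Lemma 9 are intersections of a state proposition with superlevel sets of the given certificates. The theorem therefore also holds when new triggers may only be cut out by additional Lyapunov levels.

## VIII. CONCLUSION

We determined what a library of Lyapunov certificates allows a supervisor to enforce. For semialgebraic data, compact basins, next-free LTL and given triggers with hysteresis, the winning set and a supervisor can be computed exactly. The reason is that each arc transmits only one real number, its Lyapunov level. The obligation to let time pass becomes a question about monotone paths of invariant level vectors.

Freely chosen triggers let the supervisor separate arbitrarily many regions of the state space, and the design problem then becomes undecidable. The complexity of the decidable case, trigger design below dimension six, and the extension to unbounded basins remain open.

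## REFERENCES

[1] S. P. Nayak, L. N. Egidio, M. Della Rossa, A.-K. Schmuck and R. M. Jungers, "Context-triggered abstraction-based control design," arXiv:2305.03399, 2023.

[2] A.-K. Schmuck, K. S. Thejaswini, I. Sağlam and S. P. Nayak, "Solving two-player games under progress assumptions," *VMCAI*, 2024; arXiv:2310.12767.

[3] A. Bahari Kordabad, S. P. Nayak, S. Soudjani and A.-K. Schmuck, "Context-triggered robust MPC for temporal logic specifications," arXiv:2607.01515, 2026.

[4] C. Sloth and R. Wisniewski, "Complete abstractions of dynamical systems by timed automata," *Nonlinear Analysis: Hybrid Systems*, vol. 7, 2013.

[5] P. Bouyer, N. Markey, N. Perrin and P. Schlehuber-Caissier, "Timed-automata abstraction of switched dynamical systems using control funnels," *FORMATS*, 2015.

[6] R. Dimitrova and R. Majumdar, "Deductive control synthesis for alternating-time logics," *EMSOFT*, 2014.

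[7] M. S. Branicky, "Multiple Lyapunov functions and other analysis tools for switched and hybrid systems," *IEEE Transactions on Automatic Control*, vol. 43, 1998.

[8] T. A. Henzinger, B. Horowitz and R. Majumdar, "Rectangular hybrid games," *CONCUR*, 1999.

[9] P. Bouyer, T. Brihaye and F. Chevalier, "O-minimal hybrid reachability games," *Logical Methods in Computer Science*, vol. 6, 2010.

[10] V. Vladimerou, P. Prabhakar, M. Viswanathan and G. Dullerud, "STORMED hybrid games," *HSCC*, 2009.

[11] Z. Ésik, U. Fahrenberg, A. Legay and K. Quaas, "Kleene algebras and semimodules for energy problems," *ATVA*, 2013; arXiv:1307.0635.

[12] L. de Alfaro and R. Majumdar, "Quantitative solution of omega-regular games," *Journal of Computer and System Sciences*, vol. 68, 2004.

[13] L. de Alfaro, M. Faella, T. A. Henzinger, R. Majumdar and M. Stoelinga, "The element of surprise in timed games," *CONCUR*, 2003.

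[14] S. N. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM Journal on Control and Optimization*, vol. 48, 2010.

[15] E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoretical Computer Science*, vol. 138, 1995.

[16] E. Grädel, W. Thomas and T. Wilke, eds., *Automata, Logics, and Infinite Games*. Springer, 2002.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] M. Coste, *An Introduction to O-minimal Geometry*. Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[19] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
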